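# IV QUANTILE REGRESSION FOR GROUP-LEVEL TREATMENTS WITH TWO INDIVIDUALS PER GROUP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Chetverikov, Larsen, and Palmer (2016), each group has an unobservable that is an arbitrary function of the quantile index, and existing estimators need the size of the groups to diverge. We show that two individuals per group generically identify the entire quantile effect of an endogenous group-level treatment. Identification comes from an individual-level control whose coefficient is common across groups and varies with the quantile. This coefficient need not be monotone, and sorting on the control is restricted by a condition on observables. If the control is the only one and its coefficient takes each value at most $m$ times, then $m+1$ individuals suffice without genericity, and this order cannot be improved. We give a consistent estimator. For an increasing coefficient and smoothness $s\ge2$, the minimax rate with $G$ groups is $(\log G)^{-s}$ at every fixed group size.

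KEYWORDS: Quantile regression, grouped data, instrumental variables, short panels, identification.

## 1. INTRODUCTION

THE EFFECT OF A GROUP-LEVEL TREATMENT on the distribution of outcomes within groups is usually estimated in two stages. Chetverikov, Larsen, and Palmer (2016, hereafter CLP) run a quantile regression in each group and apply two-stage least squares to the intercepts. The groups must be large, because each has its own unknown function $\varepsilon_g(u)$. Differencing does not remove this function, since two members of a group evaluate it at different ranks.

In CLP's basic model and in their simulations, the coefficient $\gamma(u)$ on the individual-level covariate is the same in all groups. Their first stage does not impose this restriction, and Appendix A of their supplement examines it only as a matter of computing time. We ask what the restriction is worth for identification. How many individuals per group are needed once it is used?

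The answer depends on the shape of $\gamma$. For generic $\gamma$, two individuals suffice, however many times $\gamma$ turns (Theorem 1). If $\gamma$ takes each value at most $m$ times and there are no other controls, $m+1$ suffice (Theorem 2). One individual is not enough for a non-monotone $\gamma$, periodic coefficients require a number proportional to $m$, and no finite number is enough for a constant $\gamma$ (Theorem 3).

The argument for pairs is as follows. Variation in the covariate identifies the joint distribution of the data and the individual slopes $\gamma(u_{ig})$. A slope determines a rank only up to a choice among the monotone branches of $\gamma$. However, nearly all individuals whose slope is close to a critical value of $\gamma$ have ranks close to the critical point. Such an individual is a benchmark: comparing outcomes shows on which side of that point the other member of the pair lies. The frequency of ties then excludes competing coefficients with additional branches.

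The closest earlier work is Hausman, Liu, Luo, and Palmer (2021). They identify a quantile regression with an additive error that is independent of the rank and the regressors, and the use of a continuous covariate with a strictly monotone coefficient is their idea. Here the unobservable is a random function of the rank, it is correlated with the regressors, and the coefficient need not be monotone. Canay (2011) and Arellano and Bonhomme (2016) identify short panels with location effects and finite-dimensional effects, respectively. Restrictions at a single quantile generally give only bounds (Rosen (2012), Khan and Tamer (2026)). Recent work with quantile-specific effects, including Melly and Pons (2025), Van Dijcke and Wüthrich (2026), and Arellano, Higgins, and Weidner (2026), lets the group size diverge. Without covariates this is unavoidable, as shown by Peng, Stijven, Wang, and Gilbert (2026) and Bourarach, Heck, and Patilea (2026). To our knowledge, point identification in CLP's model at a fixed group size has not been established before.

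Section 2 describes the model, Section 3 treats identification, and Section 4 treats estimation. Proofs are in Appendix A, and standard tools are in Appendix B.

## 2. MODEL

For groups $g=1,\dots,G$ and individuals $i=1,\dots,N$, let

$$y_{ig}=Q_{ig}(u_{ig}),\qquad Q_{ig}(u)=z_{ig}\gamma(u)+v_{ig}'\theta(u)+\alpha_g(u),\tag{1}$$

$$\alpha_g(u)=x_g'\beta(u)+\varepsilon_g(u),\qquad E[w_g\varepsilon_g(u)]=0,\qquad u\in(0,1).\tag{2}$$

Here $z_{ig}$ is a scalar control, $v_{ig}$ is a possibly empty vector of further controls, $x_g$ contains the treatments and a constant, and $w_g$ contains the instruments. We observe $x_g$, $w_g$, and $(y_{ig},z_{ig},v_{ig})_{i\le N}$. Let $P_g$ be the random distribution of the controls in group $g$, and call $\omega_g=(x_g,w_g,\varepsilon_g,P_g)$ the state of the group.

ASSUMPTION 1—Design: (i) *Groups are i.i.d.* (ii) *Given $\omega_g$, the triples $(z_{ig},v_{ig},u_{ig})$ are i.i.d. with distribution $P_g\otimes U(0,1)$.*

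ASSUMPTION 2—Regularity: (i) *On each compact subinterval of $(0,1)$, the functions $\gamma,\theta,\beta,\varepsilon_g$ are Lipschitz with a nonrandom constant.* (ii) *For some measurable $\kappa>0$, almost surely $Q_{ig}(u')-Q_{ig}(u)\ge\kappa(z_{ig},v_{ig},x_g)(u'-u)$ for all $u<u'$.* (iii) *For some $\tau>0$,*

$$\int_0^1E\exp\big\{\tau\big(|\gamma(u)|+\|\theta(u)\|+\|\beta(u)\|+|\varepsilon_g(u)|\big)\big\}\,du<\infty.$$

A *structure* consists of $(\gamma,\theta,\beta)$ and a distribution of $\omega_g$ satisfying (1), (2), and Assumptions 1 and 2. A parameter is *identified* if it takes the true value in every structure that generates the true distribution of the data. The remaining assumptions are imposed on the true structure only.

ASSUMPTION 3—Rank: (i) *$E[w_gx_g']$ exists and has full column rank.* (ii) *$v_{1g}-v_{2g}$ is not concentrated on a proper linear subspace.*

ASSUMPTION 4—Sorting: *As $A$ ranges over Borel sets, the measures $P(z_{1g}\in\cdot\,,(v_{1g},z_{2g},v_{2g})\in A)$ span a space with a finite basis $\lambda_1,\dots,\lambda_K$. If $\sum_kp_k(z)\lambda_k(dz)=0$ for polynomials $p_k$, then every $p_k$ is zero.*

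Assumption 4 involves observables only. It holds with $K=1$ if $z_{ig}$ has infinite support and is independent of $(v_{ig},\omega_g)$. It also allows sorting on unobservables. For example, given $(v_{ig},\omega_g)$, the control may be a mixture of finitely many fixed normal distributions, with weights depending arbitrarily on $v_{ig}$, $x_g$, $w_g$, and $\varepsilon_g(\cdot)$. The polynomial condition then holds because the ratio of two distinct normal densities grows or decays at least exponentially. Sorting on $v_{ig}$ is unrestricted.

ASSUMPTION 5—Slope: *$\gamma$ is continuously differentiable on $(0,1)$, and $\gamma'$ has finitely many zeros $t_1<\dots<t_J$, where $J\ge0$. The values $\gamma(t_j)$ differ from one another and from the limits $\gamma(0+)$ and $\gamma(1-)$.*

Assumption 5 holds on an open dense subset of $C^2[0,1]$. Neither $J$ nor the points $t_j$ are known to the researcher. All three simulation designs in CLP's Appendix A satisfy Assumptions 1–5.

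## 3. IDENTIFICATION

In this section, we determine how large the groups have to be. We begin with the main result.

THEOREM 1—Identification From Pairs: *Let Assumptions 1–5 hold and let $N=2$. Then $\gamma(u)$, $\theta(u)$, $\beta(u)$, and the distribution of $(\varepsilon_g(u),x_g,w_g)$ are identified for every $u\in(0,1)$.*

REMARK 1: Competing structures may have any locally Lipschitz slope, so the number of turning points is itself identified. Reading $g$ as a person and $i$ as a period, the theorem also identifies a two-period quantile regression with quantile-specific effects that are arbitrarily correlated with $v_{ig}$. Relative to CLP, the substantive extra requirements are Assumptions 2(iii), 4, and 5, and that (1) holds with common slopes at all quantiles. We do not know how far Assumption 4 can be relaxed.

When critical values coincide, a single benchmark may not exist, but a larger group can supply one.

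THEOREM 2—Identification Without Genericity: *Let Assumptions 1–4 hold with $v_{ig}$ empty. Suppose that $\gamma$ takes each value at most $m$ times, and let $N=m+1$. Then the conclusion of Theorem 1 holds.*

For the converse, consider the *experimental design*: $v_{ig}$ is empty, $P_g=U[-1,1]$, and $x_g=w_g=(1,d_g)'$ with $d_g\sim\text{Bernoulli}(1/2)$. This design satisfies Assumptions 3 and 4. The treatment effect is $\beta_2$.

THEOREM 3—Failure of Identification: *Let $\gamma\in C^2[0,1]$. Suppose that either* (i) *$N=1$ and $\gamma$ is not injective, or* (ii) *$N\ge1$ and $\gamma$ has period $1/(3N+3)$. Then the experimental design contains two structures with slope $\gamma$ that generate the same distribution of the data, one with $\beta_2\equiv0$ and one with $\beta_2\not\equiv0$.*

REMARK 2: By part (i), the number two in Theorem 1 cannot be reduced, even if $\gamma$ is known. The function $\cos(6\pi(N+1)u)$ takes each value at most $6(N+1)$ times, so by part (ii) the order $m$ in Theorem 2 is sharp. Part (ii) also covers constants. Hence, in the experimental design, a slope that is real analytic on $[0,1]$ guarantees identification at some finite group size if and only if it is not constant.

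## 4. ESTIMATION

In this section, we give a consistent estimator and then find the best possible rate in a leading case.

Let $\mathcal K_L$ be the set of structures in which every component of $(z_{ig},v_{ig},x_g,w_g)$ is bounded by $L$, every component of $(\gamma,\theta,\beta,\varepsilon_g)$ is bounded by $L$ and is $L$-Lipschitz, and $\kappa\equiv1/L$. We use the uniform topology for functions and the weak topology for distributions. Following Beran and Millar (1994), we minimize the bounded Lipschitz distance between the empirical distribution of the $G$ group records and the distribution implied by a structure. To ensure measurability, take the first element of a fixed dense sequence in $\mathcal K_L$ that comes within $1/G$ of the infimum.

THEOREM 4—Consistency With Fixed Group Size: *Let the true structure belong to $\mathcal K_L$ and satisfy the conditions of Theorem 1 or Theorem 2. Then the minimum distance estimators of $\gamma$, $\theta$, and $\beta$ converge to the true functions uniformly on $(0,1)$, almost surely, as $G\to\infty$.*

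Next, write $\|f\|_s$ for the largest of the sup norms of $f,\dots,f^{(l)}$ and the Hölder seminorm of order $s-l$ of $f^{(l)}$, where $l=\lceil s\rceil-1$. For vectors, take the maximum over components. Fix $\dim w_g\ge\dim x_g\ge2$. Let $\mathcal M_{s,L}$ consist of the structures in $\mathcal K_L$ such that:

(a) $v_{ig}$ is empty, and $P_g$ is a nonrandom distribution on $[-1,1]$ with density at least $1/L$;

(b) the singular values of $E[w_gx_g']$ are at least $1/L$;

(c) $\gamma'\ge1/L$, $\|\gamma\|_{s+1}\le L$, and $\|\beta\|_s\le L$.

Define $\Gamma_k=\int_0^1\gamma^k\,du$ and $B_k=\int_0^1\gamma^k\beta\,du$. Under (a), $E[y_{ig}^k\mid z_{ig}=z]$ and $E[w_gy_{ig}^{k+1}\mid z_{ig}=z]$ are polynomials in $z$. By the binomial theorem and (2), their coefficients on $z^k$ are

$$\Gamma_k\qquad\text{and}\qquad(k+1)E[w_gx_g']B_k.\tag{3}$$

This suggests a two-stage estimator that uses one individual per group. Let $n=\lfloor c_0\log G\rfloor$ for a small constant $c_0>0$.

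*Stage 1.* For $k\le n+1$, regress $y_{1g}^k$ and $w_gy_{1g}^k$ on $(1,z_{1g},\dots,z_{1g}^{n+1})$ by least squares. Obtain $\hat\Gamma_0,\dots,\hat\Gamma_{n+1}$ and $\hat B_0,\dots,\hat B_n$ from (3), using the Moore–Penrose inverse of $G^{-1}\sum_gw_gx_g'$.

*Stage 2.* Among pairs satisfying (c), choose $(\hat\gamma,\hat\beta)$ to minimize, up to $1/G$, the largest discrepancy between its moments and the Stage 1 estimates.

THEOREM 5—Minimax Rate: *Let $s\ge2$, let $L\ge20$, and let $\mathcal U\subset(0,1)$ be nonempty and compact. There are $c,C>0$ such that, for all $N\ge1$ and $G\ge2$,*

$$c(N+\log G)^{-s}\le\inf_{\hat\beta}\sup_{\mathcal M_{s,L}}E\Big[\sup_{u\in\mathcal U}\|\hat\beta(u)-\beta(u)\|\Big]\le C(\log G)^{-s}.$$

*The two-stage estimator attains the upper bound.*

REMARK 3: The bounds match whenever $N=O(\log G)$, so one individual per group gives the same rate as $\log G$ individuals. Logarithmic rates are familiar for random coefficients with bounded regressors (Gaillac and Gautier (2022)). The lower bound here must also account for the dependence among members of a group. It shows that large groups remain necessary for uniform $\sqrt G$ estimation of $\beta(u)$. Each weighted average $B_k$, in contrast, is estimated at rate $\sqrt G$ by Stage 1 with $n$ fixed. For non-monotone slopes, we have established consistency but no rate.

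## APPENDIX A: PROOFS

We drop the index $g$. A tilde marks a competing structure that generates the same distribution of the data. Let $U\sim U(0,1)$, let $\delta_t$ be the point mass at $t$, and write

$$X=(x,w,z_1,v_1,\dots,z_N,v_N),\qquad b_i=\gamma(u_i),\qquad a_i=y_i-z_ib_i.$$

Positive constants $c$ and $C$ may vary between lines and never depend on $G$, $N$, or $n$.

### *Preliminary Lemmas*

The first lemma extends the moment argument of Beran and Hall (1992) to allow for sorting. Recovering the span of mixture components from a pair of observations is a standard device; see Kwon and Mbakop (2021).

LEMMA 1: *Under Assumptions 1, 2, and 4 with $N\ge2$, the distribution of $(X,(b_i,y_i)_{i\le N})$ is identified.*

PROOF: Assumption 4 holds in both structures with the same basis. Choose bounded measurable $f_1,\dots,f_K$ with $\int f_k\,d\lambda_l=1\{k=l\}$. For bounded $f$, the function $f^\circ=f-\sum_kf_k\int f\,d\lambda_k$ integrates to zero against every $\lambda_l$. Hence, for bounded $h$,

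$$0=E[f^\circ(z_1)h(v_1)f^\circ(z_2)h(v_2)]=E\big[(E[f^\circ(z_1)h(v_1)\mid\omega])^2\big].$$

It follows that $E[f^\circ(z_1)\mid v_1,\omega]=0$. Thus, given $\omega$ and all $(v_i,u_i)$, the $z_i$ are independent with distributions $\sum_k\rho_{ik}\lambda_k$, where $\rho_{ik}=E[f_k(z_i)\mid v_i,\omega]$ is bounded.

Now let $h$ be a bounded, compactly supported function of $(x,w,v_1,\dots,v_N)$. For integers $n_i\ge0$ and bounded Borel $A\subset\mathbb R^N$,

$$E\Big[h\prod_iy_i^{n_i}\,1\{(z_1,\dots,z_N)\in A\}\Big]=\sum_{k_1,\dots,k_N}\int_AE\Big[h\prod_i\rho_{ik_i}(a_i+\zeta_ib_i)^{n_i}\Big]\prod_i\lambda_{k_i}(d\zeta_i).$$

The integrands are polynomials in $\zeta$. The measures $\zeta^j\lambda_k(d\zeta)$ are linearly independent by Assumption 4, and therefore so are their tensor products. So all coefficients of these polynomials are identified. As the $n_i$ vary, the coefficients give every moment of the signed measure

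$$E\Big[h\prod_i\rho_{ik_i}\,1\{(a_i,b_i)_{i\le N}\in\cdot\,\}\Big].$$

By Assumption 2(iii) and Theorem 6, this measure is identified. Taking its product with $\lambda_{k_1}\otimes\dots\otimes\lambda_{k_N}$, summing over the indices, and varying $h$ gives the distribution of $(X,(a_i,b_i)_{i\le N})$. *Q.E.D.*

In particular, $\gamma(U)$ and $\tilde\gamma(U)$ have a common distribution $\mu$. Let $\pi_b$ and $\tilde\pi_b$ be the conditional distributions of $U$ given $\gamma(U)=b$ and given $\tilde\gamma(U)=b$.

Call a pair $(\nu,\tilde\nu)$ of distributions on $(0,1)$ *linked* if there are sets $A_n$ with $\mu(A_n)>0$ such that the distributions of $U$ given $\gamma(U)\in A_n$ and given $\tilde\gamma(U)\in A_n$ converge weakly to $\nu$ and $\tilde\nu$. Taking $A_n=\mathbb R$ shows that the uniform distribution is linked to itself.

LEMMA 2: (i) *Let $T$ and $\tilde T$ be random continuous maps from $(0,1)^N$ to a Euclidean space, independent of the ranks, such that*

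$$\big((\gamma(u_i))_{i\le N},T(u_1,\dots,u_N)\big)\overset d=\big((\tilde\gamma(u_i))_{i\le N},\tilde T(u_1,\dots,u_N)\big).$$

*If each pair $(\nu_i,\tilde\nu_i)$ is linked, the equality remains true when the ranks are drawn independently from $\nu_i$ on the left and from $\tilde\nu_i$ on the right.* (ii) *The pair $(\pi_b,\tilde\pi_b)$ is linked for $\mu$-almost every $b$.*

PROOF: For (i), condition on each slope lying in the $n$th set of its linking sequence. The ranks remain independent of one another and of the maps. The expectation of a bounded continuous test function, given the ranks, is bounded and continuous in the ranks, so we may let $n\to\infty$. For (ii), let $A_n$ be the dyadic interval of length $2^{-n}$ containing $b$, and apply martingale convergence to a countable dense subset of $C[0,1]$. *Q.E.D.*

Next, we eliminate $v$ by conditioning on nearly equal covariates, an idea used in panel data by Evdokimov (2010), among others.

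LEMMA 3: *Under Assumptions 1, 2, and 4 with $N=2$, there are random continuous, strictly increasing functions $R$ and $\tilde R$ on $(0,1)$, independent of the ranks, such that*

$$\big(\gamma(u_1),\gamma(u_2),R(u_1)-R(u_2)\big)\overset d=\big(\tilde\gamma(u_1),\tilde\gamma(u_2),\tilde R(u_1)-\tilde R(u_2)\big).\tag{4}$$

PROOF: Choose $M$ so that the event

$$\mathcal E=\{\|(z_2,v_2,x)\|\le M,\ \min(\kappa,\tilde\kappa)(z_2,v_2,x)\ge1/M\}$$

has positive probability, and let $\mathcal E_n=\mathcal E\cap\{\|v_1-v_2\|\le1/n\}$. Some set $V$ of diameter at most $1/n$ has $P(\mathcal E,v_2\in V)>0$. By Assumption 1(ii), $P(\mathcal E_n)\ge E[P(\mathcal E,v_2\in V\mid\omega)^2]>0$. Define

$$D=y_1+(z_2-z_1)b_1-y_2=Q_2(u_1)-Q_2(u_2)+(v_1-v_2)'\theta(u_1).$$

By Lemma 1, the distribution of $(b_1,b_2,D)$ given $\mathcal E_n$ is the same in both structures.

Given $\mathcal E_n$, the ranks are uniform and independent of $Q_2$, and the last term of $D$ tends to zero in probability. The function $Q_2(\cdot)-Q_2(1/2)$ increases at rate at least $1/M$ and has fixed Lipschitz constants on compact intervals. By the Arzelà–Ascoli theorem, such functions form a compact set under locally uniform convergence. Along a subsequence, the conditional distributions of this function therefore converge in both structures. The limits define $R$ and $\tilde R$, and (4) follows. *Q.E.D.*

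LEMMA 4: *Under the conditions of Theorem 1, $(\delta_{t_j},\delta_{t_j})$ is linked for $j=1,\dots,J$, and $\tilde\gamma=\gamma$.*

PROOF: Set $t_0=0$, $t_{J+1}=1$, and $I_j=(t_j,t_{j+1})$. The function $\gamma$ is strictly monotone on each $I_j$. On both sides of (4), the third component has the sign of $u_1-u_2$.

*Step 1.* We locate the critical points. Fix $1\le j\le J$ and let $A_n=\{b:|b-\gamma(t_j)|\le1/n\}$. Let $\nu_n$ and $\tilde\nu_n$ be the two corresponding conditional distributions of $U$.

Because $\gamma'(t_j)=0$, we have $n\mu(A_n)\to\infty$. By Assumption 5, the value $\gamma(t_j)$ is not an endpoint limit, and it is attained at only finitely many other points, none of them critical. So outside any neighborhood of $t_j$, the set $\gamma^{-1}(A_n)$ has measure $O(1/n)$. Hence $\nu_n\Rightarrow\delta_{t_j}$.

Condition (4) on both slopes lying in $A_n$. The third component tends to zero in probability on the left, and therefore also on the right. Let $\tilde\nu$ be a subsequential limit of $\tilde\nu_n$ on $[0,1]$. If $\tilde\nu$ is not a point mass, there are $0<p<q<1$ with $\tilde\nu([0,p))>0$ and $\tilde\nu((q,1])>0$. Along the subsequence, the probability that the third component exceeds $e$ then has lower limit at least

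$$\tilde\nu([0,p))\,\tilde\nu((q,1])\,P\big(\tilde R(q)-\tilde R(p)>e\big).$$

This is positive for small $e>0$, a contradiction. So $\tilde\nu$ is a point mass.

By (4), $\nu_n$ and $\tilde\nu_n$ have the same mean, namely $P(u_1<u_2\mid b_2\in A_n)$. Thus $\tilde\nu=\delta_{t_j}$, which proves the first claim.

*Step 2.* Apply Lemma 2 to (4), with $u_1$ uniform and $u_2=t_j$. This gives $\tilde\gamma(t_j)=\gamma(t_j)$ and

$$P(\gamma(U)\in\cdot\,,U<t_j)=P(\tilde\gamma(U)\in\cdot\,,U<t_j).$$

The last equality also holds at $t_0$ and $t_{J+1}$. Taking differences, $\gamma$ and $\tilde\gamma$ map Lebesgue measure on $I_j$ to the same measure $\mu_j$. Consequently, for $\mu$-almost every $b$,

$$\pi_b(I_j)=\tilde\pi_b(I_j)=p_j(b),\qquad\text{where }p_j=d\mu_j/d\mu.$$

*Step 3.* We show that $\tilde\gamma$ is strictly monotone on $I_j$. The set $\gamma^{-1}(b)$ has at most one point in each $I_j$, so two independent draws from $\pi_b$ coincide with probability $\sum_jp_j(b)^2$. By Lemma 2 and (4), two draws from $\tilde\pi_b$ coincide with the same probability. By Step 2, this is also the probability that they fall in the same interval. Hence the restriction of $\tilde\pi_b$ to $I_j$ is concentrated at one point, for $\mu$-almost every $b$. It follows that $\tilde\gamma$ is injective on $I_j\setminus Z$ for some Lebesgue null set $Z$.

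Suppose that $\tilde\gamma(p)=\tilde\gamma(q)$ for some $p<q$ in $I_j$. The function $\tilde\gamma$ cannot be constant on $[p,q]$, so it takes every value in some nondegenerate interval at least twice there. That interval is contained in $\tilde\gamma(Z\cap[p,q])$. This set is null because $\tilde\gamma$ is Lipschitz on $[p,q]$, a contradiction. So $\tilde\gamma$ is injective and continuous on $I_j$, and hence strictly monotone.

*Step 4.* By Steps 2 and 3, on each $I_j$ the function $\tilde\gamma(u)$ equals either $\gamma(u)$ or $\gamma(t_j+t_{j+1}-u)$. If $J\ge1$, the reflection is excluded because $\tilde\gamma=\gamma$ at an endpoint of $I_j$. If $J=0$, it is excluded by (4), because $P(b_1<b_2,u_1<u_2)$ is $1/2$ for an increasing slope and $0$ for a decreasing one. *Q.E.D.*

### *Proofs of Theorems*

PROOF OF THEOREM 1: By Lemma 4, $\tilde\gamma=\gamma$. By Lemma 1, we may apply Lemma 2 with $T=(X,Q_1(u_1),Q_2(u_2))$.

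Fix $1\le j\le J$. Setting both ranks to $t_j$ shows that $(X,Q_1(t_j)-Q_2(t_j))$ has the same distribution in both structures. In each structure the difference is a function of $X$, so the two functions agree almost surely. Setting only $u_2=t_j$ and adding this function to $Q_2(t_j)$ identifies the distribution of $(X,b_1,y_1,Q_1(t_j))$.

The event $\{u_1<t_j\}$ equals $\{y_1<Q_1(t_j)\}$. Taking differences over $j$, the measures $P((X,b_1,y_1)\in\cdot\,,u_1\in I_j)$ are identified for $j=0,\dots,J$. On $I_j$, the rank is a known function of $b_1$. Hence the distribution of $(X,u_1,y_1)$ is identified.

Since $u_1$ is independent of $(X,Q_1)$, this identifies the distribution of $(X,Q_1(u))$ for almost every $u$, and for every $u$ by continuity. By symmetry, the same holds for $(X,Q_2(u))$. Assumption 2 implies $E|\varepsilon(u)|<\infty$, and

$$E[Q_1(u)\mid X]-E[Q_2(u)\mid X]=(z_1-z_2)\gamma(u)+(v_1-v_2)'\theta(u).$$

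By Assumption 3(ii), $\theta(u)$ is identified, and then so is the distribution of $(X,\alpha(u))$. Finally, $E[w\alpha(u)]=E[wx']\beta(u)$ identifies $\beta(u)$, and $\varepsilon(u)=\alpha(u)-x'\beta(u)$. *Q.E.D.*

PROOF OF THEOREM 2: Since $v$ is empty, $y_i+(z_1-z_i)b_i=Q_1(u_i)$. By Lemma 1, we may apply Lemma 2 with $T=(x,w,z_1,Q_1(u_1),\dots,Q_1(u_N))$. This vector reveals the order of the ranks, including ties.

Fix $b$ such that $\pi_b$ and $\tilde\pi_b$ are linked and are concentrated on $\gamma^{-1}(b)$ and $\tilde\gamma^{-1}(b)$. This holds for $\mu$-almost every $b$. For each $k\le m+1$, the probability that $k$ independent draws are distinct is the same under $\pi_b$ and $\tilde\pi_b$. It is positive exactly when the support has at least $k$ points. Hence both supports have the same size $k\le m$. Denote their points by $r_1<\dots<r_k$ and $\tilde r_1<\dots<\tilde r_k$.

Draw the first $k$ ranks from these distributions, leave the others uniform, and condition on $u_1<\dots<u_k$. This forces $u_j=r_j$ in one structure and $u_j=\tilde r_j$ in the other. It does not change the distribution of $(\omega,z_1,u_N)$. Comparing the probabilities of $\{u_N<u_j\}$ gives $r_j=\tilde r_j$. Therefore $\tilde\gamma(r_j)=b=\gamma(r_j)$, and $(x,w,\alpha(r_j))$ has the same distribution in both structures.

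Almost every $u$ is a support point of $\pi_{\gamma(u)}$. So these conclusions hold at almost every $u$, and at every $u$ by continuity. The last sentence of the proof of Theorem 1 now applies. *Q.E.D.*

In the experimental design, distributions of $\alpha$ in the two arms determine $\beta_1=E[\alpha\mid d=0]$, $\beta_2=E[\alpha\mid d=1]-\beta_1$, and $\varepsilon=\alpha-x'\beta$, and (2) holds. Given two distributions $\mathcal A_-$ and $\mathcal A_+$ of $\alpha$, we will compare two structures. The first uses $\mathcal A_-$ in both arms. The second replaces it by $\mathcal A_+$ in the treated arm.

PROOF OF THEOREM 3: It suffices to find admissible $\mathcal A_\pm$ with different mean functions and the same distribution of $(z_i,y_i)_{i\le N}$.

*Part* (i). Take $p<q$ with $\gamma(p)=\gamma(q)$. If $\gamma$ is constant on $[p,q]$, let $h$ be a smooth nonzero function supported there with integral zero. Otherwise, let $h=\gamma'\cdot(\gamma-\gamma(p))^21_{[p,q]}$. In both cases, $h$ is $C^1$ and nonzero, and $\int h\,f(\gamma)\,du=0$ for all continuous $f$.

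Let $M=2+2\sup|\gamma'|$, and let $S\ge0$ be a smooth nonzero function with compact support in $(M,2M)$. Define

$$H_u(a)=\frac{a-Mu}{2M}+\tau h(u)S(a),\qquad a\in[Mu,Mu+2M].$$

For small $\tau\ge0$, this is a strictly increasing distribution function. Set $\alpha(u)=H_u^{-1}(\eta)$ with $\eta\sim U(0,1)$. Implicit differentiation gives $\alpha'\in[M/2,2M]$ for small $\tau$, so Assumption 2 holds.

The expectation $E[f(\gamma(U))1\{\alpha(U)\le a\}]=\int f(\gamma(u))H_u(a)\,du$ does not depend on $\tau$, so neither does the distribution of $(z_1,y_1)$. However, $E[\alpha(u)]=Mu+M-\tau h(u)\int S$ does.

*Part* (ii). We use a family that is affine in a latent parameter, as Bourarach, Heck, and Patilea (2026) do without covariates. Let $n=N+1$. Let $S$ be smooth and nondecreasing, with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. For $\xi\in\{0,1\}^n$, put $\xi_{n+j}=1-\xi_j$ and

$$F_\xi(a)=\frac1{3n}\Big(a+\sum_{j=1}^{2n}\xi_jS(a-j+1)\Big),\qquad a\in[0,2n].$$

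This is a distribution function with a smooth positive density. Set $\alpha=MF_\xi^{-1}$, with $M$ large enough for Assumption 2(ii). Let $\mathcal A_+$ and $\mathcal A_-$ correspond to drawing $\xi$ uniformly subject to $|\xi|=\xi_1+\dots+\xi_n$ being even and odd, respectively.

For fixed $\xi$ and bounded $f$,

$$E\big[f(\gamma(U),F_\xi^{-1}(U))\big]=\sum_{j=1}^{2n}\int_{j-1}^jf\big(\gamma(F_\xi(a)),a\big)F_\xi'(a)\,da.$$

On $[j-1,j]$, the earlier steps add only a multiple of $1/(3n)$ to $F_\xi$. By periodicity, the $j$th term depends on $\xi_j$ alone. So the distribution of one individual's record is affine in $\xi$, and that of $N$ individuals is a polynomial of degree at most $N$. The alternating sum over $\{0,1\}^n$ of a polynomial of degree less than $n$ is zero. Hence $\mathcal A_\pm$ generate the same distribution of the data.

To compare the means, note that $\int_0^1F_\xi^{-1}(u)\,d(u^n)=2n-\int_0^{2n}F_\xi(a)^n\,da$. The coefficient of $\xi_j$ in $F_\xi(a)$ is

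$$e_j(a)=\frac{S(a-j+1)-S(a-n-j+1)}{3n}\ge0,$$

and $e_j(n)>0$. Therefore

$$\sum_\xi(-1)^{n-|\xi|}\int_0^{2n}F_\xi(a)^n\,da=n!\int_0^{2n}\prod_{j=1}^ne_j(a)\,da>0,$$

and the mean functions differ. *Q.E.D.*

PROOF OF THEOREM 4: The bounds defining $\mathcal K_L$ confine the coefficients and the state to compact metric spaces, and the set of distributions on a compact metric space is compact. The remaining constraints are $E[w\varepsilon(u)]=0$ for all $u$ and

$$E\Big[\max_{u\le u'}\big\{(u'-u)/L-Q_1(u')+Q_1(u)\big\}\Big]=0.$$

Their left sides are continuous in the structure, so $\mathcal K_L$ is compact. The implied distribution of the data is also continuous in the structure.

By Theorem 7, the distribution implied by the estimator converges almost surely to the true one. Every limit point of the estimated structures therefore generates the true distribution of the data. By Theorem 1 or 2, it has the true coefficients. *Q.E.D.*

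PROOF OF THEOREM 5: Steps 1 and 2 give the upper bound, and Steps 3–5 give the lower bound. For the upper bound we may assume that $G$ is large, because $\hat\beta$ and $\beta$ are bounded.

*Step 1.* The orthonormal Legendre polynomials of degree at most $n+1$ have coefficients bounded by $e^{Cn}$. By (a), the population Gram matrix in Stage 1 therefore has smallest eigenvalue at least $e^{-Cn}$. All variables averaged in Stage 1 are bounded by $e^{Cn}$. By Chebyshev's inequality, all sample moments are within $G^{-1/3}$ of their expectations, except with probability $e^{Cn}G^{-1/3}$. On that event, (3) and (b) show that the Stage 1 errors are at most $e^{Cn}G^{-1/3}$, provided $c_0$ is small.

Choose $c_0\le1/8$ so small that both bounds are at most $G^{-1/4}$. The exceptional event contributes at most $CG^{-1/4}$ to the risk. Outside it, the moments of $(\hat\gamma,\hat\beta)$ are within $3G^{-1/4}$ of those of $(\gamma,\beta)$.

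*Step 2.* Let $F$ and $\rho$ be the distribution function and density of $\gamma(U)$, and define $\hat F$ and $\hat\rho$ likewise. Set

$$\Delta_1=F-\hat F,\qquad\Delta_2=\rho-\hat\rho,\qquad\Delta_3=(\beta\circ F)\rho-(\hat\beta\circ\hat F)\hat\rho.$$

Each $\Delta_j$ is bounded by $C$ and supported in $[-L,L]$. By Step 1, and integration by parts for $\Delta_1$, its moments of order up to $n$ are at most $3G^{-1/4}$ in norm. Let $T=n/(e^2L)$. By Taylor's formula, its Fourier transform is bounded on $[-T,T]$ by

$$3G^{-1/4}e^T+C(LT)^{n+1}/(n+1)!\le Ce^{-n}.$$

Take a Schwartz function $\varphi$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero, and let $\varphi_T=T\varphi(T\,\cdot)$. Then $\sup\|\varphi_T*\Delta_j\|\le Cne^{-n}$. Since $\Delta_1$ is Lipschitz on $\mathbb R$, this gives $\sup|\Delta_1|\le C/n$.

Let $u\in\mathcal U$ and $b=\gamma(u)$. Both $F(b)$ and $\hat F(b)$ are bounded away from $0$ and $1$, so $b$ is at distance at least $c$ from the ends of both supports. By (c), $\Delta_j(b+h)$ differs from its Taylor polynomial of degree $\lceil s\rceil-1$ by at most $C|h|^s$ for $|h|\le c$. Boundedness extends this to all $h$. The function $\varphi$ integrates to one and has vanishing higher moments, so

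$$\|\Delta_j(b)\|\le CT^{-s}+Cne^{-n}\le Cn^{-s}.$$

Finally, $\hat\rho(b)\ge1/L$, $u-\hat F(b)=\Delta_1(b)$, and

$$\hat\rho(b)\big\{\beta(u)-\hat\beta(\hat F(b))\big\}=\Delta_3(b)-\beta(u)\Delta_2(b).$$

Since $\hat\beta$ is Lipschitz, $\|\hat\beta(u)-\beta(u)\|\le Cn^{-s}$ uniformly over $\mathcal U$.

*Step 3.* For the lower bound, use the experimental design with $\gamma(u)=u$. If necessary, append independent random signs to $x$, and let $w$ consist of $x$ and further independent signs. Fix $u_0\in\mathcal U$, and let $n\ge2$ now be an integer to be chosen below. Define $\chi(u)=u(1-u)$ and

$$\psi(u)=\frac\tau n\chi(u)e^{-n(u-u_0)^2}\cos(n(u-u_0)),\qquad\alpha(u)=9u+\eta\chi(u)+\xi\psi(u).$$

On the complex $2/n$-neighborhood of $[0,1]$, $|\psi|\le C\tau/n$. By Cauchy's estimates, we can fix $\tau>0$, independent of $n$, such that $\|\psi\|_s\le n^{s-1}$ on $[0,1]$ and $n|\psi|,|\psi'|\le1/3$ on the closed $1/n$-neighborhood.

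Let $\eta$ have density $Z_n^{-1}e^{-n\eta^2}$ on $[-1/2,1/2]$, so that $Z_n^{-1}\le C\sqrt n$. For $\xi$, we use moment matching by duality, as in Lepski, Nemirovski, and Spokoiny (1999). By Theorem 8 and the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[-1,1]$, of total variation at most $n$, with $\int p\,d\sigma=p'(0)$ for all polynomials of degree at most $n$. Antisymmetrizing, we may assume that $\sigma_-$ is the reflection of $\sigma_+$.

Since $s\ge2$, adding an atom at zero completes $n^{1-s}\sigma_\pm$ to probability measures $\Pi_\pm$. They have means $\pm n^{1-s}/2$ and equal moments of orders $2,\dots,n$. Let $\mathcal A_\pm$ correspond to $\xi\sim\Pi_\pm$, independent of $\eta$. Then $\beta_1=9u-n^{1-s}\psi/2$, and $\beta_2$ is either $0$ or $n^{1-s}\psi$. Both structures belong to $\mathcal M_{s,L}$, and their values of $\beta_2(u_0)$ differ by $\tau\chi(u_0)n^{-s}$.

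*Step 4.* Let $\ell=9+z\in[8,10]$. Given $(z,\eta,\xi)$, the outcome has support $[0,\ell]$ and density

$$f=\frac1{\ell+\eta\chi'(u)+\xi\psi'(u)},\qquad\text{where}\quad u=\frac{y-\eta\chi(u)-\xi\psi(u)}\ell.\tag{5}$$

For fixed $(y,z)$, we extend (5) to complex arguments in two ways.

First, fix a real $\eta\in[-1/2,1/2]$ and let $|\xi|\le3$. Consider the disc of radius $1/n$ around the solution $u$ at $\xi=0$. On it, the right side of the fixed point equation has derivative at most $1/4$ in modulus and moves the center by at most $1/(8n)$. Its iterates converge uniformly, so $u$ and $f$ are holomorphic in $\xi$, with $|f|\le1/6$.

Second, let $\xi=0$ and $|\eta|\le1$. On the disc of radius $1$ around $y/\ell$, the corresponding bounds are $3/8$ and $1/32$. So $u$ and $f$ are holomorphic in $\eta$, with $|u|\le2$ and $|f|\le1/5$.

Let $\Lambda(\xi)=E_\eta[\prod_{i\le N}f_i]$ be the density of a group's outcomes given its controls and $\xi$. By the first extension, its Taylor coefficients satisfy $|\Lambda_k|\le3^{-k}$. Therefore

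$$\Big|\int\Lambda\,d(\Pi_+-\Pi_-)\Big|\le|\Lambda_1|+3^{-n}.\tag{6}$$

*Step 5.* At $\xi=0$, (5) gives $\partial_\xi f=-f^2\{\psi'(u)+2\eta f\psi(u)\}$. Hence $\Lambda_1$ is a sum of $N$ terms of the form

$$Z_n^{-1}\,\mathrm{Re}\int_{-1/2}^{1/2}A(\eta)e^{nH(\eta)}\,d\eta,\qquad H(\eta)=\mathrm i(u(\eta)-u_0)-(u(\eta)-u_0)^2-\eta^2.$$

By the second extension, $A$ and $H$ are holomorphic and bounded by $C$ on the unit disc.

For real $\zeta\in[-1/2,1/2]$, we have $u=u(\zeta)\in[0,1]$ and $u'(\zeta)=-\chi(u)f\le-\chi(u)/11$. So for $0\le t\le1/4$, Taylor's formula gives

$$\mathrm{Re}\,H(\zeta-\mathrm it)\le-\zeta^2-(u-u_0)^2-t\chi(u)/11+Ct^2\le-\zeta^2-c_1t+Ct^2,$$

where $c_1=\min_{u\in[0,1]}\{(u-u_0)^2+\chi(u)/11\}>0$.

Fix $t_*\in(0,1/4]$ with $Ct_*\le c_1/2$. Move the path of integration to the other three sides of the rectangle with vertices $\pm1/2$ and $\pm1/2-\mathrm it_*$. On these sides, $\mathrm{Re}\,H\le-c$, and so $|\Lambda_1|\le CN\sqrt n\,e^{-cn}$.

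Integrating (6) over the outcomes, the total variation distance between the two samples is at most

$$G\,10^N\big(CN\sqrt n\,e^{-cn}+3^{-n}\big).$$

This is at most $1/2$ if $n=\lceil C'(N+\log G)\rceil$ for a large constant $C'$. The lower bound follows from Step 3 and Theorem 9. *Q.E.D.*

## APPENDIX B: TOOLS

THEOREM 6: *A finite signed measure on $\mathbb R^d$ is zero if its moments all vanish and its total variation integrates $e^{\tau\|a\|}$ for some $\tau>0$.*

PROOF: Its Fourier transform is holomorphic on a tube around $\mathbb R^d$ and has zero Taylor series at the origin. *Q.E.D.*

THEOREM 7: *On a separable metric space, the bounded Lipschitz distance metrizes weak convergence, and the empirical distribution of an i.i.d. sample converges weakly to the true distribution almost surely.*

PROOF: See Theorems 11.3.3 and 11.4.1 in Dudley (2002). *Q.E.D.*

THEOREM 8—Bernstein's Inequality: *A real polynomial $p$ of degree at most $n$ satisfies $|p'(0)|\le n\max_{[-1,1]}|p|$.*

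PROOF: See Chapter 4 in DeVore and Lorentz (1993). *Q.E.D.*

THEOREM 9—Le Cam's Bound: *Suppose that two distributions are within $1/2$ in total variation and that their values of a scalar parameter differ by $\Delta$. Then every estimator has mean absolute error at least $\Delta/4$ under one of them.*

PROOF: The two errors sum to at least $\Delta$. Integrate against the minimum of the two measures, which has mass at least $1/2$. *Q.E.D.*
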